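# Linear Transformations of Infinite Horizon Optimization Problems That Make Every Local Minimum Global

Claude

*Autonomous unpublished manuscript*

**Abstract** A discounted infinite horizon optimization problem can be recast as the minimization of a Hölder function on an interval, but that function usually has many local minima. We ask whether they can be avoided by passing to a cube of dimension $d$. We consider transformations that are linear in the costs and preserve both the cost of each strategy and the optimal value. For unconstrained $p$-valued decisions, bounded history dependent costs and discount factor $\beta$, some such transformation has Hölder exponent $\alpha\in(0,1]$ and makes every local minimum global, whatever the costs, if and only if $d\ge3$ and $p^2\beta^{(d-1)/\alpha}<1$. For equipment replacement with time varying costs, $p^2$ is replaced by $3$. For finite state deterministic problems with time varying costs and uncountably many strategies, it is replaced by a spectral radius. These results concern the shape of the objective function and make no claim about running time.

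**Keywords** Infinite horizon optimization · Global optimization · Local minima · Hölder and Lipschitz continuous functions

## 1 Introduction

An infinite horizon decision problem has infinitely many variables, but discounting makes the later ones matter very little. Kiatsupaibul, Smith and Zabinsky [10] use this to replace them all by one real variable. They place the strategies on a Cantor set and interpolate the cost linearly across its gaps, obtaining a Hölder function with explicit parameters. The price is multimodality. In their equipment replacement example, the function has infinitely many strict local minima.

We ask whether that price must be paid. The transformation of [10] is linear in the costs, and so can be designed before any cost is known. Keeping this property and Hölder continuity, how many real variables are needed before every local minimum is global? For the problems of [10] with unconstrained decisions, the answer is three. We also find exactly which Hölder exponents in $(0,1]$ are possible in each dimension, for these problems, for equipment replacement, and for finite state problems with uncountably many strategies. In three dimensions the exponent of [10] is among them.

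Local minima of control problems have been studied for given parametrizations of the policy [3,11]. Here the parametrization is ours to choose, but finitely many variables must represent every strategy. The closest earlier work is topological. Three dimensional manifolds admit open maps onto spaces such as the Hilbert cube [18], and an open map onto the set of mixed strategies turns expected cost into a continuous function whose local minima are global. However, the image of a cube under a Hölder map is finite dimensional, so this route gives no Hölder exponent at all. Space filling maps between cubes with sharp Hölder exponents are known [1], but surjectivity gives no control of local minima.

Our construction represents only a thin family of mixed strategies. It routes them through the cube along curves and fills the remaining space by solving an elliptic equation. The routing is a multiscale relative of the thick graph embeddings of Kolmogorov and Barzdin [12] (see also [6]), where the exponent $d-1$ also appears. The equation is the weighted Laplace equation that Calder and Slepčev [4] use to interpolate data on finite sets. Our negative results adapt Banchoff's observation that a set with the two-piece property contains the edges of its convex hull [2], and the counting argument behind Moore's triod theorem [14,16].

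## 2 Mathematical Model

A *decision network* consists of a countable set of states, an initial state, a nonempty set of feasible decisions in $\{0,\dots,p-1\}$ at each state, and a rule giving the next state from the current state and decision. The set $S$ of feasible infinite decision sequences, or *strategies*, is compact in the product topology. In period $n$, strategy $s$ uses the *arc* $a_n(s)$, which is the triple formed by $n$, the state at the start of period $n$, and $s_n$.

A *cost function* $c$ is any bounded real function on arcs, with supremum norm $\|c\|$. Costs may therefore vary with time. Fix $0<\beta<1$ and let

$$\tilde c(s)=\sum_{n=1}^\infty\beta^n c(a_n(s)).$$

**Program 1**
$$\min\ \tilde c(s)\quad\text{s.t. } s\in S.$$

In the *$p$-ary tree*, $p\ge2$, the state is the whole history and every decision is feasible. This is the model of [10] without constraints. An interest rate $r$ and costs bounded by $B(1+\gamma)^n$ correspond to $\beta=(1+\gamma)/(1+r)$ and $\|c\|\le B$.

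A *transformation of dimension $d$* consists of a map $x:S\to[0,1]^d$ and a linear map $c\mapsto f_c$ into the continuous functions on $[0,1]^d$ such that, for all $c$ and $s$,

$$f_c(x(s))=\tilde c(s),\qquad \min f_c=\min\tilde c. \tag{1}$$

It is *$\alpha$-Hölder* if there is $M>0$ with $|f_c(y)-f_c(z)|\le M\|c\|\,|y-z|^\alpha$ for all $c,y,z$. The transformed problem is

**Program 2**
$$\min\ f_c(y)\quad\text{s.t. } y\in[0,1]^d.$$

Applying (1) to $c$ and $-c$ gives $\min\tilde c\le f_c(y)\le\max\tilde c$. By the Hahn–Banach and Riesz theorems, we may fix for each $y$ a probability measure $\mu_y$ on $S$ with

$$f_c(y)=\int\tilde c\,d\mu_y\qquad\text{for all }c. \tag{2}$$

Thus each point represents a mixed strategy. If $y$ solves Program 2, every strategy in the support of $\mu_y$ solves Program 1.

Local minimizers are taken relative to the cube and need not be strict. A *trap* of $f_c$ is a connected component of a set $\{f_c\le v\}$ that contains no global minimizer (compare the spurious valleys of [17]). A trap forces a local minimizer that is not global. Indeed, by compactness, the trap lies in a relatively open and closed subset of $\{f_c\le v\}$ that misses the global minimizers, and we may minimize $f_c$ over that subset. The converse fails.

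*Example 1* Let $\tilde f$ be the function of [10], rescaled to $[0,1]$, and consider $(1-\theta)\tilde f(a)+\theta\tilde f(b)$ on $[0,1]^3$. It has no trap: move all the weight to the cheaper variable, move the other variable to an optimum, and move the weight back. Yet every nonglobal local minimizer $a$ of $\tilde f$ gives a nonglobal local minimizer $(a,a,1/2)$.

To state our result we need one parameter of the network. A *detour* of two strategies begins in a period in which they have the same state and take different decisions. It lasts until they next have the same state, possibly forever. Outside their detours, the strategies use the same arcs. We may switch one strategy to the other on any set of detours. The result is feasible, and the changes in cost add.

Two strategies are *adjacent* if they have exactly one detour. Let $W_L$ be the set of pairs of words

$$(s_{n+1}\cdots s_{n+L},\ t_{n+1}\cdots t_{n+L}),$$

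where $n\ge0$ and $s,t$ are adjacent or equal. Since $|W_{L+L'}|\le|W_L||W_{L'}|$, the limit

$$\lambda=\lim_{L\to\infty}|W_L|^{1/L}$$

exists. Let $N_k(n)$ count the distinct $n$-period truncations of ordered adjacent pairs whose detour begins by period $k$. The network is *regular* if there are $k$ and $\kappa>0$ with $N_k(n)\ge\kappa\lambda^n$ for all $n$.

**Theorem 1** *Let the network be regular with $S$ uncountable, and let $0<\alpha\le1$. The following are equivalent.*

*(i) There is an $\alpha$-Hölder transformation of dimension $d$ such that, for every $c$, every local minimizer of $f_c$ is global.*

*(ii) There is an $\alpha$-Hölder transformation of dimension $d$ such that no $f_c$ has a trap.*

*(iii) $d\ge3$ and $\lambda\beta^{(d-1)/\alpha}<1$.*

The proof occupies Sections 3 and 4. We first verify regularity for the models of interest.

**Proposition 1** *The following networks are regular.*

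*(a) The $p$-ary tree, with $\lambda=p^2$.*

*(b) Equipment replacement, with $\lambda=3$. Here the state is the age, initially $1$. Decision $0$ increases it by one and decision $1$ resets it to $1$.*

*(c) Every finite state network with at least two strategies, with $\lambda=\max\{\lambda_1,\lambda_2\}$. Here $\lambda_1$ is the spectral radius of the matrix counting decisions between reachable states. Likewise, $\lambda_2$ is that of the matrix counting pairs of decisions between ordered pairs of distinct states that two strategies can occupy simultaneously, with $\lambda_2=0$ if there are no such pairs.*

*Proof* (a) All distinct strategies are adjacent, so $|W_L|=p^{2L}$ and $N_1(n)=(1-1/p)p^{2n}$.

(b) A detour ends exactly when both strategies replace. An adjacent pair therefore consists of equal decisions, then pairs other than $(1,1)$, then possibly equal decisions again. Hence $|W_L|\le(L+1)^23^L$ and $|W_n|\ge N_1(n)\ge3^{n-1}$.

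(c) Adjacent or equal pairs are the infinite paths from the initial node of a finite multigraph with three layers. The layers record the common state before the detour, the two distinct states during it, and the common state after it. Keep only reachable nodes. The matrix of this graph is block triangular, and its third diagonal block is a principal submatrix of its first. Thus $\lambda\le\max\{\lambda_1,\lambda_2\}$. Since $N_k(n)\le|W_n|$, it remains to find $k$ and $\kappa$ with $N_k(n)\ge\kappa\lambda_j^n$ for $j=1,2$.

At least $\lambda_j^n$ paths of length $n$ within layer $j$ start at a node where a nonnegative Perron eigenvector is largest. For $j=2$ this gives the bound. For $j=1$ it shows that strategies have at least $\kappa\lambda_1^n$ truncations of length $n$. Choose two strategies that differ by some period $k$. Every $s$ differs from one of them by period $k$, and switching the first detour gives a strategy adjacent to $s$ whose detour begins by then. The bound follows. □

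## 3 Construction of a Transformation Whose Local Minima Are Global

In this section the network is arbitrary, $d\ge3$, $0<\alpha\le1$ and $\lambda\beta^{(d-1)/\alpha}<1$. Group the periods into consecutive blocks of length $L$ and put $m=\lfloor\beta^{-L/\alpha}\rfloor$, so that $\beta^L\le m^{-\alpha}$. Fix $L$ so large that

$$\lfloor m/16\rfloor^{d-1}\ge6|W_L|,\qquad\sum_{i\ge1}\beta^{iL}\le\frac1L. \tag{3}$$

Constants $C$ may depend on all these choices, but not on $c$.

We begin by choosing the mixed strategies. Mixtures of two strategies $s$ and $t$ are not enough, because their cost is constant when $\tilde c(s)=\tilde c(t)$. We add small optional weights on other strategies to provide a way down from such a segment.

Let $A=W_L\times\{0,1,2\}$. Let $E$ be the set of triples $e=(s,t,\omega)$, with $s,t\in S$ and $\omega\in\{0,1,2\}^{\mathbb N}$, such that every block of $(s,t)$ lies in $W_L$. The $i$th block and $\omega_i$ form a letter $e_i\in A$, and $E$ is a compact subset of $A^{\mathbb N}$.

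Fix a sequence $(u_i,q_i)$ in $S\times(0,1)$ that visits every nonempty open set infinitely often. For $0\le\theta\le1$, put

$$\varphi_i^0(\theta)=0,\qquad\varphi_i^1(\theta)=\beta^{iL}q_i(1-\theta),\qquad\varphi_i^2(\theta)=\beta^{iL}(1-q_i)\theta,$$

and define

$$g_c(e,\theta)=\frac{(1-\theta)\tilde c(s)+\theta\tilde c(t)+\sum_i\varphi_i^{\omega_i}(\theta)\,\tilde c(u_i)}{1+\sum_i\varphi_i^{\omega_i}(\theta)}. \tag{4}$$

This is an average of strategy costs, with weights independent of $c$.

Let $\pi_0e_i$ record the $i$th block of $s$ and whether $\omega_i=1$. Let $\pi_1e_i$ record the $i$th block of $t$ and whether $\omega_i=2$. Then $g_c(e,0)$ depends only on the sequence $\pi_0e$, and $g_c(e,1)$ only on $\pi_1e$.

**Proposition 2** *Suppose that $g_c(e,\theta)>\min\tilde c$.*

*(a) If $0<\theta<1$, then $(e,\theta)$ is not a local minimizer of $g_c$ on $E\times[0,1]$.*

*(b) If $\theta\in\{0,1\}$, there is $e'\in E$ with $\pi_\theta e'=\pi_\theta e$ and $g_c(e',\theta')<g_c(e,\theta)$ for all $\theta'\ne\theta$.*

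*Proof* Adding a constant, assume $\min\tilde c=0$. Let $v=g_c(e,\theta)>0$. For $e'=(s',t',\omega')$, the difference $g_c(e',\theta')-v$ has the sign of

$$h(e',\theta')=(1-\theta')(\tilde c(s')-v)+\theta'(\tilde c(t')-v)+\sum_i\varphi_i^{\omega_i'}(\theta')(\tilde c(u_i)-v),$$

which is affine in $\theta'$.

(a) Suppose that $h\ge0$ near $(e,\theta)$. Then $h(e,\cdot)$ vanishes identically. Moreover, there is an open interval $J\subset(0,1)$ containing $\theta$ on which $h(e',\cdot)\ge0$ whenever $e'$ is obtained from $e$ by changing one $\omega_i$ with $i$ sufficiently large. Choose such an $i$ with $q_i\in J$ and $\tilde c(u_i)<v$. It follows that

$$\varphi_i^{\omega_i}\ge\max\{\varphi_i^1,\varphi_i^2\}\quad\text{on }J.$$

But $\varphi_i^1$ and $\varphi_i^2$ are positive on $J$, and their difference changes sign at $q_i$. No value of $\omega_i$ satisfies the inequality.

(b) By symmetry, take $\theta=0$. Let $s^*$ be optimal, and number the detours of $s$ and $s^*$ in order. For each residue modulo $L$, switch $s$ to $s^*$ on the detours whose numbers have that residue. The $L$ resulting savings sum to $\tilde c(s)$. One of these strategies, $t'$, therefore satisfies

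$$\tilde c(t')\le(1-1/L)\,\tilde c(s).$$

At least $L-1$ periods separate two switched detours. Each block thus meets at most one of them, and so every block of $(s,t')$ lies in $W_L$.

Obtain $\omega'$ from $\omega$ by replacing each $2$ by $0$, and let $e'=(s,t',\omega')$. Then $e'\in E$ and $\pi_0e'=\pi_0e$. By (3) and (4), $v\ge\tilde c(s)/(1+1/L)$. Hence

$$g_c(e',1)=\tilde c(t')\le(1-1/L^2)\,v<v.$$

Thus $h(e',0)=0$ and $h(e',1)<0$, which proves (b). □

We next place the segments $\{e\}\times[0,1]$ in the cube. Segments with the same $\pi_0e$ must share their initial point, so that the descent in (b) is available there. They must not meet in their interiors.

**Proposition 3** *There are curves $w_e:[0,1]\to[0,1]^{d-1}$, $e\in E$, and a function $\sigma:(0,1)\to(0,1]$, nondecreasing on $(0,1/2]$ and nonincreasing on $[1/2,1)$, with the following properties.*

*(a) $w_e(\tau)$ is continuous in $(e,\tau)$, and Lipschitz in $\tau$ uniformly in $e$.*

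*(b) $w_e(0)$ depends only on $\pi_0e$, and $w_e(1)$ only on $\pi_1e$.*

*(c) $|w_e(\tau)-w_{e'}(\tau)|\ge m^{-i-1}/2$ if $\tau\le1/2$ and $\pi_0e_i\ne\pi_0e_i'$, or if $\tau\ge1/2$ and $\pi_1e_i\ne\pi_1e_i'$.*

*(d) $|w_e(\tau)-w_{e'}(\tau)|\ge\sigma(\tau)m^{-i-1}/2$ if $0<\tau<1$ and $e_i\ne e_i'$.*

*Proof* We use a version of the digit estimate in [10]. If real numbers $z_l$ satisfy $|z_l|\le(m-1)/2$, if $z_1,\dots,z_{i-1}$ are integers, and if $|z_i|\ge1$, then

$$\Big|\sum_{l\ge1}z_lm^{-l}\Big|\ge\frac{m^{-i}}2. \tag{5}$$

Indeed, the first nonzero term has index $l\le i$ and size at least $m^{-l}$, while the later terms total at most $m^{-l}/2$.

Call the points of $\{4,8,\dots,4\lfloor m/16\rfloor\}^{d-1}$ *slots*. By (3) there are at least $2|A|$ of them. Assign a slot $P(a)$ to each $a\in A$ and a slot $Q(\pi_0a)$ to each value of $\pi_0$, all distinct. Let $b_l$ be the first coordinate unit vector for odd $l$ and the second for even $l$.

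We construct the curves as $\tau$ decreases from $1/2$ to $0$. The other half is obtained in the same way, using $\pi_1$ and the same slots $P(a)$.

*The motion.* For each $j\ge1$ and $a\in A$, introduce a moving vector, called *token* $(j,a)$, initially equal to $m^{-j}P(a)$. The tokens $(j,e_j)$, $j\ge1$, *belong* to $e$, and $w_e$ is their sum. Tokens move one at a time, in two ways.

- In its *entry*, token $(j,a)$ equals $m^{-j}z$, where $z$ follows a polygonal path from $P(a)$ to $Q(\pi_0a)+b_j$. The path stays in $[2,m/4+2]^{d-1}$, at maximum-norm distance at least $1$ from every slot other than $P(a)$. Such a path exists because $d-1\ge2$. We fix one for each $a$ and each parity of $j$.
- Between later moves, the token equals $m^{-j}Q(\pi_0a)+m^{-l}b_l$. We call $b_l$ its *mark at level $l$*. Initially $l=j$. A *descent* moves the mark to level $l+1$. First the term $m^{-l-1}b_{l+1}$ grows linearly from zero, and then the term $m^{-l}b_l$ shrinks linearly to zero.

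Number the tokens $1,2,\dots$ in nondecreasing order of their first index $j(n)$. Then $j(n)\le n$ and $j(n+1)\le j(n)+1$. In round $R=1,2,\dots$, tokens $1,\dots,R-1$ make two descents each, in that order, and then token $R$ enters.

After round $R$, the mark of token $n\le R$ is at level

$$j(n)+2(R-n)\le2R-1.$$

These levels strictly decrease with $n$, and the deepest marks move first. Hence two marks never share a level, even during a descent, and no other mark is at level $j$ while a token $(j,a)$ enters.

Token $(j,a)$ travels a total distance at most $Cm^{-j}$, so the total distance travelled by all tokens is finite. Run the process at constant speed, ending at $\tau=0$. This gives (a). It also gives (b), since $w_e(0)=\sum_jm^{-j}Q(\pi_0e_j)$. Put $\sigma(\tau)=m^{-2R}$ during round $R$.

*The separation.* At any time $\tau>0$, the coefficient of $m^{-l}$ in $w_e$ is a slot or a point of an entry path, plus at most one full or partial mark. Its coordinates lie in $[0,m/4+3]\subset[0,(m-1)/2]$. Therefore $w_e\in[0,1]^{d-1}$, and we may write

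$$D=w_e-w_{e'}=\sum_lD_lm^{-l},\qquad|D_l|_\infty\le(m-1)/2.$$

Call the current move *relevant* if the moving token belongs to exactly one of $e,e'$. If it is not relevant, every $D_l$ is an integer vector. If it is relevant, and is an entry at level $l$ or a descent from level $l$, then

$$|D|\ge m^{-l-1}/2. \tag{6}$$

To see this, note that $D_1,\dots,D_{l-1}$ are integer vectors. During an entry, $|D_l|_\infty\ge1$ by the choice of path. During the first half of a descent, $D_l$ has an odd coordinate. During the second half, all coefficients are integers in the coordinate of $b_{l+1}$, and that of $D_{l+1}$ is odd. In each case (5) applies.

Now suppose $e_i\ne e_i'$. If the move is relevant with $l\le i$, then (6) gives (c) and (d). Otherwise $D_1,\dots,D_i$ are integer vectors, and $D_i$ is a difference of two slots plus $0$ or $\pm b_i$. If those slots differ, (5) gives $|D|\ge m^{-i}/2$. They always differ when $\pi_0e_i\ne\pi_0e_i'$. This proves (c), including $\tau=0$ by continuity.

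If the slots coincide, token $(i,e_i)$ has already entered, so $e$ has a mark that $e'$ lacks. When the move is not relevant, this mark makes some integer vector $D_l$ with $l<2R$ nonzero. When it is relevant, (6) applies with $l+1\le2R$. Either way $|D|\ge m^{-2R}/2$, which proves (d). □

The curves approach one another near their ends, so we let the mixing weight vary slowly there. Define

$$\vartheta(\tau)=\frac{\int_0^\tau\sigma}{\int_0^1\sigma},\qquad G=\{(w_e(\tau),\tau):e\in E,\ 0\le\tau\le1\}.$$

Then $\vartheta$ is an increasing Lipschitz homeomorphism of $[0,1]$, and $G\subset[0,1]^d$ is compact.

**Proposition 4** *The set $G$ has topological dimension at most $1$. The formula*

$$\hat g_c(w_e(\tau),\tau)=g_c(e,\vartheta(\tau))$$

*defines an $\alpha$-Hölder function on $G$ with constant at most $C\|c\|$.*

*Proof* By Proposition 3, the part of $G$ over an interval $[a,b]\subset(0,1)$ is homeomorphic to $E\times[a,b]$. The parts over $0$ and $1$ are homeomorphic to $\pi_0E$ and $\pi_1E$. Thus $G$ is a countable union of compact sets of dimension at most $1$, and the sum theorem [8, Chapter III] gives the first claim.

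Let $\tau\le1/2$, the other case being symmetric. Let $i$ be the first index at which $e,e'$ differ, and $j$ the first at which $\pi_0e,\pi_0e'$ differ, allowing $\infty$. The numerator and denominator of (4) are affine in $\theta$, their values at $\theta=0$ depend only on $\pi_0e$, and the denominator lies in $[1,2]$. Summing the discounted tails gives

$$|g_c(e,\theta)-g_c(e',\theta)|\le C\|c\|\,(\beta^{jL}+\theta\beta^{iL}).$$

We have $\beta^L\le m^{-\alpha}$ and $\vartheta(0)=0$, and also $\vartheta(\tau)\le C\sigma(\tau)\le C\sigma(\tau)^\alpha$ for $\tau>0$. Proposition 3(c) and (d) therefore give

$$|g_c(e,\vartheta(\tau))-g_c(e',\vartheta(\tau))|\le C\|c\|\,|w_e(\tau)-w_{e'}(\tau)|^\alpha.$$

In particular, $\hat g_c$ is well defined. For points at different heights $\tau,\tau'$, move one along its curve to the height of the other. This changes its position by at most $C|\tau-\tau'|$ and its value by at most $C\|c\||\tau-\tau'|$. The Hölder bound follows. □

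It remains to extend $\hat g_c$ without creating local minima.

**Theorem 2** *Let $G\subset[0,1]^d$ be nonempty and compact, of topological dimension at most $d-2$, and let $0<\alpha\le1$. There is a linear operator extending each $\alpha$-Hölder function $g$ on $G$ to an $\alpha$-Hölder function $f$ on $[0,1]^d$ with $\min f=\min g$. It multiplies the Hölder constant by at most a factor depending only on $d$. Unless $f$ is constant, all its local minimizers lie in $G$.*

*Proof* The proof is given in the Appendix. □

**Theorem 3** *For any network, if $d\ge3$, $0<\alpha\le1$ and $\lambda\beta^{(d-1)/\alpha}<1$, then statement (i) of Theorem 1 holds.*

*Proof* Let $f_c$ be the extension of $\hat g_c$ given by Theorem 2. It is linear in $c$ and $\alpha$-Hölder with constant at most $C\|c\|$. Put $x(s)=(w_e(0),0)$, where $e=(s,s,\mathbf 0)$. Then $f_c(x(s))=\tilde c(s)$. Since (4) is an average of strategy costs, $\min f_c=\min\tilde c$.

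A nonglobal local minimizer of $f_c$ must lie in $G$, say at $(w_e(\tau),\tau)$. If $0<\tau<1$, then $(e,\vartheta(\tau))$ is a local minimizer of $g_c$, contrary to Proposition 2(a). If $\tau\in\{0,1\}$, Propositions 2(b) and 3(b) give a curve from that point on which all other values are strictly smaller. □

## 4 Limits on the Dimension and the Exponent, and a Numerical Illustration

Fix any transformation. Call $s$ *free* if $x(s)$ lies in no trap of any $f_c$. We show that mixtures of a free strategy with each adjacent strategy must be represented along a connected set.

A *continuum* is a nonempty compact connected set. We use two standard facts [15, Chapters I and V]. A decreasing intersection of continua is a continuum. If $F$ is a proper closed subset of a continuum, every component of $F$ meets the relative boundary of $F$.

**Proposition 5** *Let $s$ be free and let $t$ be adjacent to $s$. There are continua $\Lambda'(s,t)\subset\Lambda(s,t)$ in the cube, on which $\mu_y(\{s,t\})=1$, such that $x(s)\in\Lambda(s,t)$ and $\mu_y(\{t\})$ has range $[0,1/3]$ on $\Lambda(s,t)$ and range $[1/4,1/3]$ on $\Lambda'(s,t)$.*

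*Proof* Let $c^0$ be $0$ on the arcs of $s$ and $t$, and $1$ elsewhere. By adjacency, $\tilde c^0$ vanishes only at $s$ and $t$. Let $j$ be the first period of their detour, and let $c^1$ be $\beta^{-j}$ on $a_j(t)$ and $0$ elsewhere. By (2), $f_{c^0}\ge0$ and $0\le f_{c^1}\le1$. Where $f_{c^0}(y)=0$, we have

$$\mu_y(\{s,t\})=1,\qquad f_{c^1}(y)=\mu_y(\{t\}).$$

For $\eta>0$, the function $f_{c^0}-\eta f_{c^1}$ vanishes at $x(s)$ and has minimum $-\eta$. Since $s$ is free, the component of $\{f_{c^0}\le\eta f_{c^1}\}$ containing $x(s)$ meets $\{f_{c^1}=1\}$. These components decrease as $\eta\downarrow0$. Their intersection is a continuum in $\{f_{c^0}=0\}$ that contains $x(s)$ and meets $\{f_{c^1}=1\}$.

Within it, let $\Lambda(s,t)$ be the component of $\{f_{c^1}\le1/3\}$ containing $x(s)$. It contains a point where $f_{c^1}=1/3$. Within $\Lambda(s,t)$, let $\Lambda'(s,t)$ be the component of $\{f_{c^1}\ge1/4\}$ containing that point. It contains a point where $f_{c^1}=1/4$. □

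**Theorem 4** *For any network and any transformation of dimension $d\le2$, at most countably many strategies are free.*

*Proof* Regard the cube as a subset of the plane. We may assume that $S$ is infinite. Every strategy is obtained from a given $s$ by switching detours, so if only $k$ strategies were adjacent to $s$, then $|S|\le2^k$. We may therefore choose three strategies $t_1,t_2,t_3$ adjacent to each free $s$. Write $\Lambda_i(s)=\Lambda(s,t_i)$.

On $\Lambda_i(s)$ we have $\mu_y(\{s\})\ge2/3$, so continua belonging to different $s$ are disjoint. Also, a point of $\Lambda_i(s)$ with $\mu_y(\{t_i\})=1/3$ lies in neither of the other two continua of $s$. Hence there are disjoint closed discs $D_1,D_2,D_3$, with rational centers and radii, such that $D_i$ meets $\Lambda_i(s)$ and misses $\Lambda_j(s)$ for $j\ne i$.

If uncountably many strategies are free, three of them share the same discs. For these strategies, the continuum $\Lambda_i(s)\cup D_i$ joins $x(s)$ to the center of $D_i$. It is disjoint from $\Lambda_j(s')\cup D_j$ whenever $s\ne s'$ and $i\ne j$.

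Choose paths joining the same points in small neighborhoods of these nine continua. They map the complete bipartite graph $K_{3,3}$ continuously into the plane so that edges without a common vertex have disjoint images. By van Kampen's theorem [9], no such map exists. □

**Theorem 5** *For any network, suppose that an $\alpha$-Hölder transformation of dimension $d\ge2$ has no traps. Then, for every $k$,*

$$\sum_{n=1}^\infty N_k(n)\,\beta^{n(d-1)/\alpha}<\infty. \tag{7}$$

*Proof* Let $X$ be the union of the sets $\Lambda'(s,t)$ over ordered adjacent pairs whose detour begins by period $k$. We may assume that such pairs exist. On each of these sets, the corresponding $f_{c^1}$ varies by $1/12$, and $\|c^1\|\le\beta^{-k}$. Each therefore has diameter at least

$$\ell=\big(\beta^k/(12M)\big)^{1/\alpha}.$$

Group the sets into $N_k(n)$ clusters according to the $n$-period truncation of $(s,t)$. For $y\in\Lambda'(s,t)$, the $\mu_y$-probability of using a given arc lies in

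$$\{1\},\qquad[2/3,3/4],\qquad[1/4,1/3]\qquad\text{or}\qquad\{0\},$$

according as the arc is used by both strategies, only $s$, only $t$, or neither. For points $y,y'$ in different clusters, some arc in a period $j\le n$ falls into different cases. Taking $c$ to be its indicator gives $|f_c(y)-f_c(y')|\ge\beta^n/4$. Different clusters are thus at distance at least

$$r_n=\big(\beta^n/(4M)\big)^{1/\alpha}.$$

The shells

$$U_n=\{z\in\mathbb R^d:r_{n+1}<2\operatorname{dist}(z,X)<r_n\}$$

are disjoint and lie in one bounded set. Their volumes have a finite sum.

Put $\rho=(r_n-r_{n+1})/4$. The projection of each cluster onto some line contains an interval of length $\ell$. The cluster therefore meets at least $\ell/(2\rho)$ parallel hyperplanes spaced $2\rho$ apart. Since $d\ge2$, each hyperplane is connected and unbounded, so it contains a point at distance $(r_n+r_{n+1})/4$ from the cluster.

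The open balls of radius $\rho$ about these points lie in $U_n$. They are disjoint, both within a cluster and between clusters. Hence the volume of $U_n$ is at least a fixed positive multiple of $N_k(n)\rho^{d-1}$. Since $\rho$ is a fixed multiple of $\beta^{n/\alpha}$, (7) follows. □

*Proof of Theorem 1* We saw in Section 2 that (i) implies (ii), and Theorem 3 shows that (iii) implies (i). Assume (ii). Every strategy is free and $S$ is uncountable, so $d\ge3$ by Theorem 4. By regularity and (7), the series $\sum_n(\lambda\beta^{(d-1)/\alpha})^n$ converges. This gives (iii). □

For the $p$-ary tree in three dimensions, condition (iii) reads $\alpha<\log_p(1/\beta)$. The exponent $\min\{1,\log_{p+1}(1/\beta)\}$ of [10] always satisfies it.

The numerical example in [10] has $p=2$, $\beta=6/11$ and exponent $0.5517$. For that discount factor, three variables make every local minimum global with any exponent below $\log_2(11/6)\approx0.8745$. The endpoint is impossible. Four variables allow a Lipschitz objective. Table 1 gives further values.

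**Table 1** Least dimension of a Lipschitz transformation that makes every local minimum global, for binary decisions

| Cost depends on the period, the decision, and | $\lambda$ | $\beta=6/11$ | $\beta=1/1.1$ |
|---|---|---|---|
| nothing else | 2 | 3 | 9 |
| the age of the equipment | 3 | 3 | 13 |
| the entire history | 4 | 4 | 16 |

## 5 Discussion

Theorem 1 does not make Program 1 easy to solve. In the tree, every neighborhood of $x(s)$ contains the beginning of a curve toward every other strategy. The original search reappears as the search for a direction of descent.

A value of the function in [10] averages at most two strategy costs, whereas ours may average infinitely many. For the tree, property (i) requires this. Suppose that every $\mu_y$ has finite support. Indicators of cylinders are total costs, so their $\mu_y$-measures are continuous in $y$. The points with at most $k$ atoms therefore form a closed set. By Baire's theorem, the number of atoms is bounded on some nonempty open set. Choose $y$ there with the most atoms, and surround these by disjoint cylinders that do not cover $S$. Nearby measures charge each of those cylinders, and hence nothing else. If $\tilde c$ is the indicator of their union, then $f_c=1$ near $y$, although $\min f_c=0$.

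Linearity is essential in Theorem 4. With $\tilde f$ as in Example 1, the function $\min\{\tilde f(a),\tilde f(b)\}$ has connected sublevel sets in the square. Regularity is used only to match Theorems 3 and 5. Both hold without it, but we have not determined the exact range of exponents for networks that are not regular.

## 6 Conclusion

For a regular network with uncountably many strategies, every linear transformation into one or two variables has nonglobal local minima for some costs. Three variables suffice to remove them for all costs at once. In dimension $d\ge3$, the attainable Hölder exponents in $(0,1]$ are exactly those with $\lambda\beta^{(d-1)/\alpha}<1$. The network enters only through $\lambda$, the growth rate of pairs of strategies that differ by a single detour.

## Appendix

*Proof of Theorem 2.* The weight, and the use of powers of distance as barriers, follow [4]. We need a barrier that works uniformly for an arbitrary compact set.

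Define the folding map $F:\mathbb R^d\to[0,1]^d$ by $F(y)_i=\operatorname{dist}(y_i,2\mathbb Z)$. It is $1$-Lipschitz and fixes the cube. Put

$$G^*=F^{-1}(G),\qquad g^*=g\circ F,\qquad\Omega=\mathbb R^d\setminus G^*,\qquad\delta(y)=\operatorname{dist}(y,G^*).$$

If $g$ has Hölder constant $K$, so does $g^*$. The closed set $G^*$ is a countable union of copies of $G$, so its dimension is at most $d-2$. The complement of such a set in $\mathbb R^d$ is dense and connected [8, Chapter IV].

We seek a bounded continuous $f$, equal to $g^*$ on $G^*$, that is a weak solution of

$$\mathcal Lf:=\delta^d\operatorname{div}(\delta^{-d}\nabla f)=\Delta f-\frac d\delta\nabla\delta\cdot\nabla f=0\quad\text{in }\Omega. \tag{8}$$

The weight is positive and locally Lipschitz in $\Omega$. We use the standard theory of [5, Chapters 8 and 9]: solvability with continuous boundary values on smooth sets compactly contained in $\Omega$, the weak and strong maximum principles, and interior $W^{2,q}$ estimates for all finite $q$.

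*A barrier.* Fix $z\in G^*$, and let $\rho$ denote either $|y-z|$ or $\delta(y)$. In both cases $\rho^2-|y|^2$ is concave, and $|\nabla\rho|=1$ almost everywhere in $\Omega$. Thus, in the sense of distributions,

$$\Delta\rho^\alpha\le\alpha(d+\alpha-2)\rho^{\alpha-2}\le\alpha(d-1)\rho^{\alpha-2}.$$

Since $|y-z|\ge\delta$ and $\alpha\le1$, it follows that

$$\mathcal L|y-z|^\alpha\le\alpha(2d-1)\delta^{\alpha-2},\qquad\mathcal L\delta^\alpha\le-\alpha\delta^{\alpha-2}.$$

Therefore $V_z(y)=|y-z|^\alpha+(2d-1)\delta(y)^\alpha$ satisfies $\mathcal LV_z\le0$.

*Existence and uniqueness.* By [13] and truncation, $g^*$ has an extension $\bar g$ to $\mathbb R^d$ with Hölder constant $K$ and values in $[\min g,\max g]$. Exhaust $\Omega$ by smooth open sets $\Omega_n$ compactly contained in it. Let $f_n$ solve (8) in $\Omega_n$ with boundary values $\bar g$. The maximum principle gives

$$\min g\le f_n\le\max g,\qquad|f_n-g^*(z)|\le KV_z\quad(z\in G^*).$$

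By the interior estimates, a subsequence converges locally in $C^1$ to a solution $f$ in $\Omega$. Set $f=g^*$ on $G^*$. Then $\min g\le f\le\max g$, and

$$|f(y)-g^*(z)|\le2dK|y-z|^\alpha\qquad(y\in\mathbb R^d,\ z\in G^*). \tag{9}$$

In particular, $f$ is continuous.

Let $u$ be the difference of two bounded continuous solutions, and let $\varepsilon>0$. The subsolution $u-\varepsilon V_z$ is nonpositive on $G^*$ and tends to $-\infty$ at infinity. By the strong maximum principle it is nonpositive everywhere. Letting $\varepsilon\downarrow0$, and doing the same for $-u$, gives uniqueness. Hence $f$ depends linearly on $g$. It is also invariant under reflection in each hyperplane $y_i=k$, $k\in\mathbb Z$, so $f=f\circ F$.

*The Hölder bound.* On the ball of radius $\delta(y)/2$ about $y\in\Omega$, the first order coefficient in (8) is at most $2d/\delta(y)$. By (9), the oscillation of $f$ there is at most $C_dK\delta(y)^\alpha$. The rescaled interior estimate gives

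$$|\nabla f(y)|\le C_dK\delta(y)^{\alpha-1}.$$

If $|y-y'|\le\delta(y)/2$, integrate this along the segment from $y$ to $y'$. Otherwise, apply (9) at both points, with $z\in G^*$ nearest to $y$. In either case $|f(y)-f(y')|\le C_dK|y-y'|^\alpha$.

*Local minimizers.* Suppose that $y\in[0,1]^d\setminus G$ is a local minimizer relative to the cube. Since $f=f\circ F$, it is a local minimizer in $\mathbb R^d$, and it lies in $\Omega$. The strong maximum principle makes $f$ constant near $y$.

We now use unique continuation [7, Section 17.2]. If $u\in W^{2,2}_{\mathrm{loc}}$ on a connected open set satisfies $|\Delta u|\le b|\nabla u|$ with $b$ locally bounded, and $u$ vanishes on a nonempty open subset, then $u$ vanishes identically. Applied to $f-f(y)$, this shows that $f$ is constant on $\Omega$. Since $\Omega$ is dense, $f$ is constant everywhere. □
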